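# Network Shuffling under Attack: Privacy Amplification against a Malicious Network and a Dishonest Majority

Claude

*Autonomous unpublished manuscript*

## Abstract

Network shuffling replaces a trusted shuffler by random walks among the users. Its existing analyses assume that everybody follows the protocol. A server that relays the messages can defeat it by discarding every report but one.

We show that a small change removes this weakness. Reports are onion-encrypted, and every relay adds dummy reports to each batch it mixes. The adversary may watch, drop, delay and inject messages, and may control the server and a majority of the users. Even so, its view can be simulated from a trusted shuffle of the victim's report with all the honest dummies, less an arbitrarily small fraction. The protocol has no integrity checks beyond those of the encryption, no committees and no aborts.

On a graph with $n$ users and spectral gap $\alpha$, it attains the optimal amplification rate in $O(\alpha^{-1}\log(n/\delta))$ rounds. When any two users can exchange messages, one dummy and $O(\log(n/\delta))$ transmissions per user suffice, which is optimal for onion-routed reports.

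## 1 Introduction

Local differential privacy requires no trust, but it requires a great deal of noise. Shuffling the reports amplifies their privacy [3, 4], at the price of trusting a shuffler. Liew, Takahashi, Takagi, Kato, Cao and Yoshikawa [1] asked whether amplification is possible with no trusted entity. In their *network shuffling*, each report takes a random walk of about $\alpha^{-1}\log n$ steps before it is submitted. Wu, Ohrimenko and Wirth [2] improved the resulting bound to the rate of a trusted shuffler.

The threat model of [1] excludes collusion, traffic analysis, message loss and deviations from the protocol. When these assumptions fail, only the local guarantee is claimed. Yet in the messaging application that motivates [1], every message passes through the server. That server can discard all reports except Alice's, and hers then arrives alone. Neither longer walks nor stronger encryption helps.

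The scalable defenses that we know rely on detecting such interference, through verifiable shuffles, checkpoint messages or elected committees. We show that privacy amplification needs no detection.

### 1.1 Our Contributions

In our protocol, the dummies created by relays travel to the server exactly as reports do. Let $N$ be the total number of dummies, and let $N_H$ be the number that honest users create. The server always receives a report among at most $N_H$ honest dummies. We prove that no attack reduces this protection below that of a trusted shuffle of $N_H-\eta N$ items, for any fixed $\eta>0$.

| Mechanism | Adversary | Corrupted fraction | Main tools | Cost |
|---|---|---|---|---|
| Network shuffling [1] | sees the submitted reports | no collusion | encryption | $O(\alpha^{-1}\log n)$ rounds |
| Secure shuffling [7] | malicious, blocks messages | below $1/8$ | committees, secure computation | $\mathrm{polylog}(n)$ per user |
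| **This paper, any graph** | controls the network | any constant below 1, by degree | onion encryption | $O(\alpha^{-1}\log(n/\delta))$ rounds |
| **This paper, overlay** | controls the network | any constant below 1 | onion encryption | $O(\log(n/\delta))$ onions per user |

*Table 1. Amplification without a trusted shuffler. The protocol of [7] also guarantees delivery to an honest server despite malicious users. Ours does not.*

- We prove the simulation theorem with the asymptotically exact crowd size $N_H-\eta N$, on every graph and for every message schedule (Theorem 5.1). It yields the optimal amplification rate (Corollary 5.3).
- For uniformly random routes, we show that one dummy per relay suffices, with explicit constants (Theorem 5.2). The route length is optimal up to a constant factor (Proposition 5.5).
- As a by-product, we obtain differentially private messaging against an active adversary, without aborts and at lower cost than in [14] (Corollary 5.4).

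## 2 Preliminaries and Notations

**Terminology.** The *victim* is the honest user whose privacy is being analyzed. A *payload* is a report or a dummy value. Payloads have a fixed length, so they range over a finite set. Dummy payloads are independent samples from a public distribution $Q$. We write $\mathrm{Shuf}_K(y)$ for the list containing $y$ and $K-1$ independent samples from $Q$, in uniformly random order. Logarithms are natural, and $x_+=\max(x,0)$.

### 2.1 Differential Privacy

A mechanism is $(\varepsilon,\delta)$-DP if changing one user's input changes the probability of any event from $p$ to at most $e^\varepsilon p+\delta$. An $\varepsilon_0$-local randomizer $\mathcal A$ is an $(\varepsilon_0,0)$-DP mechanism on a single input. A protocol is $(\varepsilon,\delta)$-DP if the view of every adversary is, with respect to the input of each honest user.

**Theorem 2.1** (Feldman, McMillan and Talwar [3, Theorem 3.1]). *If $\varepsilon_0\le\log\frac{k}{16\log(2/\delta)}$, then uniformly shuffling $k$ reports of an $\varepsilon_0$-local randomizer is $(\varepsilon,\delta)$-DP with*
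$$\varepsilon=O\left((1-e^{-\varepsilon_0})\sqrt{e^{\varepsilon_0}\log(1/\delta)/k}\right).$$

### 2.2 Related Techniques

**Secure shuffling.** Bell et al. [5] and Balle, Bell and Gascón [6] obtain amplification through secure computation with a single server, at a cost per user polynomial in $n$. Alon, Naor, Omri and Stemmer [7] reach polylogarithmic cost when fewer than $n/8$ users are corrupted.

**Passive adversaries.** Mixing under traffic analysis goes back to Rackoff and Simon [8]. We track a message by posterior weights that are averaged at honest relays. This device is used for passive adversaries on complete networks in [9, 10].

**Active adversaries.** Isolation attacks, and relay-generated dummies as a countermeasure, are discussed by Serjantov, Dingledine and Syverson [11]. In Vuvuzela [12], every server adds noise, but every server also handles every message. Its parallel successors, Stadium and Karaoke [13], verify that the noise has not been removed.

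Ando, Lysyanskaya and Upfal [14] obtain DP messaging from checkpoints and aborts, with $O(\log^6\Lambda)$ onions per user for security parameter $\Lambda$. They later obtained full anonymity with an honest majority [15], and handled asynchronous networks with a new kind of onion encryption [16].

Privacy from data-independent messages is the "blanket" of [4], and shufflers that add fake reports appear in [17]. Dummies themselves are therefore not new. Our contribution is the proof that *unverified* dummies, spread over many small relays, keep essentially their full value under attack.

## 3 Shuffling without Trusting the Network

### 3.1 Motivation

Suppose the adversary isolates Alice's report. The first honest relay receives one message and emits two. If the adversary drops one of them, it has subsampled Alice, which also protects her. If it keeps both, the next honest relays turn them into four. The dummies that matter are thus created exactly where the adversary cannot tell them from the report.

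Doubling does not prove the theorem. It stops once the candidates fill the network, when they account for only a small fraction of the dummies. Candidates may also linger in corrupted regions. Finally, the adversary can look ahead along corrupted parts of routes, and can advance some relays before deciding what to deliver to others.

### 3.2 Our Threat Model and Assumptions

**Setup.** The users' public keys and the routing structure of Section 4 are public and authentic.

**Onion encryption.** As in [14], we use ideal onion encryption; see [18] for the cryptographic treatment. An onion is an opaque handle addressed to one user, for one epoch of one run. Only that user can peel it. Peeling returns an unrelated handle with the next address or, after the last epoch, the payload. The adversary can form onions and copy handles. It cannot alter or extend an honest onion.

**Corruptions.** The adversary controls the server and a set of users fixed before the run. These parties behave arbitrarily. The adversary may know all inputs except the victim's.

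**Network.** The adversary sees every message. It decides which messages are delivered, and when each honest relay's deadline expires. We assume no synchrony for privacy.

## 4 Protocols of Network Shuffling with Dummies

### 4.1 Routing Structures

A *routing structure* consists of a finite set $V$, positive integers $(d_v)_{v\in V}$ and a Markov kernel $W$ on $V$. Put $M=\sum_vd_v$ and $\pi(v)=d_v/M$. Write $\pi f$ for the mean of $f$ and $\|f\|_\pi$ for its $L^2(\pi)$ norm. We require
$$\pi W=\pi,\qquad \|Wf\|_\pi\le\tfrac12\|f\|_\pi\quad\text{whenever }\pi f=0.\tag{1}$$

The protocol has $s$ *epochs*. A *gate* is a pair $(v,t)\in V\times[s]$, operated by a designated user. Every user also has a starting point in $V$. Let $H_t$ be the set of $v$ for which the operator of $(v,t)$ is honest.

### 4.2 Reporting Protocol

> **Algorithm 1.** Parameters: positive integers $s$ and $b$, randomizer $\mathcal A$, dummy distribution $Q$.
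>
> *A user with input $x$* samples a $W$-walk $X_0,\dots,X_s$ from her starting point. She sends an onion with payload $\mathcal A(x)$ and route $(X_1,1),\dots,(X_s,s)$.
>
> *Gate $(v,t)$ fires once, at its deadline:*
> 1. It peels the onions received for this gate, discarding duplicates and invalid ones.
> 2. It adds $bd_v$ dummies. Each has a fresh payload from $Q$ and follows a fresh $W$-walk from $v$ through epochs $t+1,\dots,s$.
> 3. It sends everything on in uniformly random order, to the server if $t=s$.

The numbers of all dummies and of honest dummies are
$$N=bMs,\qquad N_H=b\sum_{t=1}^s\sum_{v\in H_t}d_v .$$
If everybody follows the protocol and messages arrive on time, the server receives every report. Traffic bounds below refer to such runs.

### 4.3 Instantiations and Complexity

**Any graph.** Let $G=(V,E)$ be a connected, non-bipartite graph on the users. Let $P$ be its simple random walk and $\alpha$ its absolute spectral gap, as in [1]. Take $d_v=\deg v$ and $W=P^\tau$ with $\tau=\lceil1/\alpha\rceil$. Then (1) holds because $(1-\alpha)^\tau\le1/e$.

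User $v$ starts at $v$ and operates the gates $(v,t)$. Each onion layer lists the next $\tau$ steps of the walk, along which the onion is simply forwarded. The walks take $s\tau$ rounds. By stationarity, each edge carries at most $bs+1$ onions per round in each direction, in expectation. The ratio $N_H/N$ is the honest share of the total degree.

**Overlay.** Suppose any two users can exchange messages, for instance through the server. For $s\le n$, fix $s$ disjoint layers of $M=\lfloor n/s\rfloor$ users. Take $V=[M]$, $d_v=1$ and $W(u,v)=1/M$. The $v$-th user of layer $t$ operates $(v,t)$.

Each user operates at most one gate. The number of onions arriving there is binomial, with mean at most $(b+2)s$. If $s\ge\log(n/\delta)$, a Chernoff bound shows that every user sends $O(bs)$ onions, with probability at least $1-\delta$.

## 5 Privacy Analysis

### 5.1 Simulation by a Trusted Shuffler

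Fix the corrupted users, and let $\mathrm{View}(y)$ be the adversary's view when the victim's payload is $y$. We call the protocol **$(K,\delta)$-hiding** if, for every adversary, victim and choice of the other inputs, there is a simulator with the following properties. It receives only $\mathrm{Shuf}_K(y)$, and it either fails or outputs a view. For every $y$, it fails with probability at most $\delta$, and
$$\Pr[\mathrm{Sim}(\mathrm{Shuf}_K(y))\in E]\le\Pr[\mathrm{View}(y)\in E]\quad\text{for every set }E\text{ of views}.$$

The right side then exceeds the left by at most $\delta$. Applying this bound for one input and the displayed bound for the other gives
$$x\mapsto\mathrm{Shuf}_K(\mathcal A(x))\text{ is }(\varepsilon,\delta')\text{-DP}\quad\Longrightarrow\quad\text{the protocol is }(\varepsilon,\delta'+\delta)\text{-DP}.\tag{2}$$

**Theorem 5.1** (Any routing structure). *For every $\eta\in(0,1)$ there are constants $b_0,\ell,C$ with the following property. Let $b\ge b_0$, and let $s\ge C\log(bM/\delta)$ be a multiple of $\ell$. Then, for every routing structure and every set of corrupted users, Algorithm 1 is $(K,\delta)$-hiding for every positive integer*
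$$K\le N_H-\eta N.$$

Since $M\le n^2$ on a graph, $O_\eta(\alpha^{-1}\log(n/\delta))$ rounds suffice. For inverse-polynomial $\delta$, this is the order of rounds used in [1]. Our constant $b_0=\exp(O(\eta^{-2}))$ is very large. The next theorem avoids it for uniform routes, at the price of a constant factor in $K$.

**Theorem 5.2** (Uniform routes). *Let $d_v=1$ and $W(u,v)=1/M$, and let $b\ge1$ be arbitrary. Suppose that $s'$ of the epochs satisfy $|H_t|\ge hM$. Then Algorithm 1 is $(K,\,4K^2e^{-hs'/10})$-hiding for every positive integer $K\le h^3bMs'/128$.*

**Proof sketch.** Give each onion a weight, namely the probability that it is the victim's given the traffic. If all final weights are at most $1/K$, systematic sampling yields a simulator. Fix a threshold $\theta$ a little below $1/K$. A gate whose output weights exceed $\theta$ removes $\theta$ of the excess weight per dummy. This can happen for at most $1/\theta$ dummies in the entire run. Hence in many epochs, a fixed share of the gates remove *all* the excess that reaches them. Expansion prevents the excess from avoiding those gates, even though the adversary chooses them. Section 6 gives the full proofs.

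### 5.2 Privacy Amplification

Let $x_0$ be a fixed input and let $\bot$ be a blank payload. Assume $N\ge n$. Let a dummy be $\mathcal A(x_0)$ with probability $n/N$, and $\bot$ otherwise.

**Corollary 5.3.** *In the setting of Theorem 5.1, let $h=N_H/N$ and $k=\lfloor(h-2\eta)n\rfloor\ge1$. If uniformly shuffling $k$ reports of $\mathcal A$ is $(\varepsilon,\delta')$-DP, then Algorithm 1 is $(\varepsilon,\ \delta'+\delta+e^{-\eta^2n/2})$-DP.*

*Proof.* Take $K=\lfloor(h-\eta)N\rfloor$. The number $Z$ of non-blank dummies in $\mathrm{Shuf}_K$ is binomial and independent of the input. Its mean lies between $(h-\eta)n-2$ and $n$. A Chernoff bound gives $\Pr[Z\le k-2]\le e^{-\eta^2n/2}$. Given any value $Z\ge k-1$, the list is a post-processing of the shuffled reports of the $k$ inputs $x,x_0,\dots,x_0$. Apply (2). ∎

**Interpretations.** Take $\eta=h/4$. In the range of Theorem 2.1, we obtain
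$$\varepsilon=O\left((1-e^{-\varepsilon_0})\sqrt{\frac{e^{\varepsilon_0}\log(1/\delta)}{hn}}\right).$$
This is the rate of a trusted shuffler with $hn$ honest users.

The server receives $n$ non-blank dummies on average. In an undisturbed run it knows their number, so it can subtract their mean from any sum of per-report estimates. The worst-case variance then at most doubles.

On the overlay, suppose a fraction $h$ of the relays are honest. Then at least $hs/2$ layers have honest fraction at least $h/2$. Take $b=1$, $Q=\mathcal A(x_0)$ and $s=\lceil40h^{-2}\log(4n^2/\delta)\rceil$. Theorem 5.2 gives $K=\lfloor h^4N/2048\rfloor$, where $N>n-s$. For constant $h$ and $s\le n/2$, the same rate therefore holds with **at most one dummy and $O(\log(n/\delta))$ transmitted onions per user**.

### 5.3 Private Messaging

The same protocol can hide who writes to whom. Each user sends one message, whose final layer is addressed to its recipient. An idle user writes to herself. A dummy is an empty message to a uniformly random user. As in [14], neighboring inputs differ in one message between honest users. Recipients take no visible action during the run.

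**Corollary 5.4.** *Suppose a constant fraction $h>0$ of the users are honest, and let $\varepsilon\le1$. There is an $(\varepsilon,2\delta)$-DP messaging protocol with $O(L)$ rounds and $O(\varepsilon^{-2}L^2)$ expected onions per user, where $L=\log(n/(\varepsilon\delta))$.*

*Proof.* Let every user operate a gate in every epoch, with uniform routes. The visible payload of the victim's message or of a dummy is its recipient. Choose
$$K=1+\lceil48n\varepsilon^{-2}\log(2/\delta)\rceil,\quad s=\lceil10h^{-1}\log(4K^2/\delta)\rceil,\quad b=\lceil128K/(h^3ns)\rceil.$$
Theorem 5.2 gives $(K,\delta)$-hiding, and each user sends $O(bs^2)$ onions in expectation.

In $\mathrm{Shuf}_K(r)$, let $Z_r$ and $Z_{r'}$ count the dummies addressed to $r$ and $r'$. The likelihood ratio against $\mathrm{Shuf}_K(r')$ is $(1+Z_r)/Z_{r'}$. Both counts are binomial with mean $\mu\ge48\varepsilon^{-2}\log(2/\delta)$. With probability at least $1-\delta$, we have $Z_r\le(1+\varepsilon/4)\mu$ and $Z_{r'}\ge(1-\varepsilon/4)\mu$. The ratio is then at most $(1+\varepsilon/2)/(1-\varepsilon/4)\le e^\varepsilon$. Apply (2). ∎

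For constant $\varepsilon$, $n=\mathrm{poly}(\Lambda)$ and $\delta=\Lambda^{-\log\Lambda}$, the cost is $O(\log^4\Lambda)$, compared with $O(\log^6\Lambda)$ in [14]. Privacy holds under arbitrary delays, without the additional primitive of [16].

### 5.4 Tightness

**Proposition 5.5.**

1. *Some adversary against Algorithm 1 can compute $\mathrm{Shuf}_{N_H+1}(y)$ from its view.*
2. *Consider any protocol in which a user sends her binary randomized response in one onion that is recognizable as it leaves her. Let its route be independent of her input and of the corruptions. Suppose that, with probability at least $1/2$, the route avoids her and has at most $s\le n/4$ relays. If the protocol is $(\varepsilon,\delta)$-DP against the server and $\lfloor n/2\rfloor$ users, with $\varepsilon<\varepsilon_0$, then*
$$\delta\ge\frac{4^{-s}}2\cdot\frac{e^{\varepsilon_0}-e^\varepsilon}{e^{\varepsilon_0}+1}.$$

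*Proof.* For the first claim, drop the other users' reports, create no dummies at corrupted gates, and deliver everything else.

For the second, a random set of $\lfloor n/2\rfloor$ other users contains any given $s$ of them with probability at least $4^{-s}$. Some fixed set therefore contains the whole route with probability $p\ge4^{-s}/2$. Corrupt this set. The observable event that the route is fully corrupted and the payload is 1 has probability $pe^{\varepsilon_0}/(e^{\varepsilon_0}+1)$ for one input and $p/(e^{\varepsilon_0}+1)$ for the other. ∎

Thus the crowd size in Theorem 5.1 is optimal up to the term $\eta N$. For fixed $\varepsilon<\varepsilon_0$ and $\delta\le1/n$, the overlay's route length is optimal up to a constant factor.

## 6 Detailed Privacy Analysis

### 6.1 The Weight Game

A *wire* born at $(u,t_0)$ is a fresh $W$-walk $X_{t_0}=u,X_{t_0+1},\dots$. It *ends* at the first gate $(X_t,t)$ with $t>t_0$ and $X_t\in H_t$. If there is no such $t\le s$, it runs to epoch $s$ and is called an *exit wire*.

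The game starts with one wire of weight 1, born at $(u_0,0)$, where $u_0$ is the victim's starting point. The player sees each wire in full when it is born. In each move, the player chooses an unfired honest gate $(v,t)$ and a set $A$ of existing wires that end there. These wires are consumed. Then $D=|A|+bd_v$ independent wires are born at $(v,t)$, each of weight
$$w(A)/D,\qquad\text{where }w(A)=\sum_{i\in A}w_i.$$

The player may use side randomness, fire gates in any order, and stop at any time. The number of wires is bounded. Weight is conserved, so the exit wires have total weight at most 1.

**Lemma 6.1.** *Suppose that for every strategy, the probability that some exit wire has weight above $1/K$ is at most $\delta$. Then Algorithm 1 is $(K,\delta)$-hiding.*

*Proof.* Call the victim's onion and the honest dummies *protected*. Reveal all other onions completely to the adversary. Whenever a protected onion leaves the victim or an honest gate, reveal its route up to the next honest gate. If no honest gate remains, reveal its payload too. The original view can be generated from this information, including the random handles and the walk steps between epochs.

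Sample routes and dummy payloads only when they are revealed. By the Markov property, the protected onions leaving an honest gate continue along independent $W$-walks, whichever of them is the victim's. Their order is uniform. The execution is therefore the following extension of the game.

*Token experiment.* A hidden token starts on the first wire. When its wire is consumed, it moves to a uniformly random one of the $D$ new wires. At birth, an exit wire displays $y$ if it holds the token, and a fresh sample from $Q$ otherwise.

We compare this with a second extension.

*Interval experiment.* Draw a hidden uniform $U\in[0,1)$. In order of birth, give the exit wires consecutive half-open intervals $I_j$ of lengths $w_j$, starting at 0. Wire $j$ displays $y$ if $U\in I_j$, and a fresh sample from $Q$ otherwise.

The two experiments have the same transcript distribution, even if the player reacts to the displays. To see this, fix a complete transcript, with displays $y_1,y_2,\dots$. It determines all the weights. A token trajectory contributes a factor $1/D$ for each gate that it passes. These products sum to $w_j$ over the trajectories ending on exit wire $j$, and to 1 over all maximal trajectories. The transcript therefore has probability
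$$c\left[\Big(1-\sum_jw_j\Big)\prod_iQ(y_i)+\sum_jw_j\mathbf 1[y_j=y]\prod_{i\ne j}Q(y_i)\right],$$
where $c$ collects the probabilities of the walks and of the player's choices. Integrating over $U$ gives the same expression in the interval experiment.

The interval experiment is a play of the game in which $U$ and the samples from $Q$ are side randomness. Hence it has an exit weight above $1/K$ with probability at most $\delta$.

The simulator uses systematic sampling [19]. It receives $(z_0,\dots,z_{K-1})=\mathrm{Shuf}_K(y)$, draws a uniform $\xi\in[0,1)$, and runs the game. It fails if an exit wire has weight above $1/K$. Otherwise $I_j$ contains at most one point of the form $(k+\xi)/K$. Wire $j$ displays $z_k$ if there is such a point, and a fresh sample from $Q$ if there is none.

Let $k^*$ be the position of the victim's payload in the list. Then $U=(k^*+\xi)/K$ is uniform. Given $k^*$ and $\xi$, the other $z_k$ are independent samples from $Q$, and each is used at most once. So the simulator runs exactly the interval experiment until it fails. ∎

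**Live wires.** For $0\le t\le s$, let $\mathcal L_t$ be the set of wires that are born in an epoch at most $t$ and either exit or end in an epoch after $t$. Write $X_t(i)$ for the position of wire $i$. Thus $\mathcal L_s$ is the set of exit wires.

For $t\ge1$ and $v\in H_t$, the wires of $\mathcal L_t$ at $v$ are those born at $(v,t)$. For $v\notin H_t$, they are the wires of $\mathcal L_{t-1}$ that step to $v$.

Because gates fire in any order, we never condition on "everything up to epoch $t$". We instead sample the steps of wires one at a time, in the order in which the play creates them. We use only the following fact.

**(F)** When $X_t(i)$ is sampled, the weight of $i$, its ancestry and $X_{t-1}(i)$ are already determined. The conditional law of $X_t(i)$ is $W(X_{t-1}(i),\cdot)$.

**Absorption.** For any threshold $\theta>0$, the common output weight $w'$ of a gate satisfies
$$D\,(w'-\theta)_+=\Big(\sum_{i\in A}(w_i-\theta)-bd_v\theta\Big)_+\le\Big(\sum_{i\in A}(w_i-\theta)_+-bd_v\theta\Big)_+.\tag{3}$$

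### 6.2 Proof of Theorem 5.1

Set
$$\lambda=\frac{\eta^3}{1536},\quad \ell=\lceil1/\lambda\rceil,\quad a=e^{\eta/16},\quad R=a^{2\ell},\quad b_0=\left\lceil\frac{3R^2}{\lambda^3}\right\rceil,\quad\theta=\frac1{N_H-\eta N/2}.$$
The *excess* of wire $i$ is $q_i=(w_i-\theta)_+$. Since $1\le K\le N_H-\eta N$, we have $1/K-\theta\ge\zeta$, where $\zeta=\eta/(2N)$. We will prove that for every strategy,
$$\Pr[q_i>\zeta\text{ for some exit wire }i]\le8\eta^{-2}N^3e^{-\lambda s}.\tag{4}$$
Now $N=bMs$ and $s^3e^{-\lambda s/2}\le(6/\lambda)^3$. So the right side is at most $\delta$ once $s\ge C(\eta)\log(bM/\delta)$, and Lemma 6.1 gives the theorem.

For a signed measure $\mu$ on $V$, write $\|\mu\|^2=\sum_v\mu(v)^2/d_v$.

**Lemma 6.2.**

1. *If $\mu$ vanishes on a set of $\pi$-measure $u$, then $\|\mu W\|\le e^{-3u/8}\|\mu\|$.*
2. *For $m:V\to[0,1]$ and any $f$, we have $\|W(mf)\|_\pi^2\le\big(\tfrac14+\tfrac34\pi(m^2)\big)\|f\|_\pi^2$.*

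*Proof.* Split $f$ into its mean and a mean-zero part. Then (1) gives
$$\|Wf\|_\pi^2\le\tfrac14\|f\|_\pi^2+\tfrac34(\pi f)^2,$$
and the same holds for the adjoint $W^*$.

For the first claim, take $f=\mu/\pi$. Then $\|f\|_\pi^2=M\|\mu\|^2$ and $W^*f=(\mu W)/\pi$. By Cauchy–Schwarz, $(\pi f)^2\le(1-u)\|f\|_\pi^2$. For the second claim, apply the display to $mf$ and use $(\pi(mf))^2\le\pi(m^2)\|f\|_\pi^2$. ∎

**Step 1: many gates remove all their excess.** Call a gate *saturated* if it has fired with output weight above $\theta$. The total excess of the unconsumed wires starts at no more than 1. By (3), it never increases, and it falls by at least $bd_v\theta$ at each saturated gate. Hence
$$\sum_{(v,t)\text{ saturated}}bd_v\le1/\theta.$$
Let $u_t$ be the $\pi$-measure of the set of $v\in H_t$ for which $(v,t)$ is not saturated. These numbers only decrease during the play, and at all times
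$$\sum_{t=1}^su_t\ge\frac{N_H-1/\theta}{bM}=\frac{\eta s}2.$$

Divide the epochs into consecutive blocks of length $\ell$. Call a block *good* if the sum of its $u_t$ is at least $\eta\ell/4$. The other blocks contribute at most $\eta s/4$ in total, and $u_t\le1$. So at least $\eta s/(4\ell)$ blocks are good at the end.

Fix a set $\mathcal G$ of at least $\eta s/(4\ell)$ blocks that are good at the start. Modify the strategy so that it stops just before any firing that would make a block of $\mathcal G$ cease to be good. This is a valid strategy, since saturation is determined by the chosen gate and the set $A$. Whenever the original play ends with $\mathcal G$ as its set of good blocks, the two plays coincide.

There are at most $2^{s/\ell}\le e^{\lambda s}$ choices of $\mathcal G$. It therefore suffices to prove, for each modified strategy, that
$$\Pr[q_i>\zeta\text{ for some exit wire }i]\le8\eta^{-2}N^3e^{-2\lambda s}.\tag{5}$$
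From now on, $\mathcal G$ is deterministic, its blocks are always good, and $u_t$ denotes the final value.

**Step 2: two tilted copies of the excess.** By (3), each output of a gate has excess $\kappa\,q(A)/D$, for some $\kappa\in[0,1]$ determined at the firing. We take $\kappa=0$ at unsaturated gates.

Let $a_t=a$ if epoch $t$ lies in a block of $\mathcal G$, and $a_t=1$ otherwise. On the first wire, set $q^+=q^-=q$. On the outputs of a gate in epoch $t$, set
$$q^\pm=a_t^{\pm1}\,\kappa\,q^\pm(A)/D.$$
Induction and Cauchy–Schwarz give, for every wire,
$$q_i^2\le q_i^+q_i^-.\tag{6}$$
We will show that $q^-$ is exponentially small, while $q^+$ grows at most very slowly.

Let $\nu_t^\pm(v)$ be the total $q^\pm$ of the wires of $\mathcal L_t$ at $v$. Let $\delta_v$ denote the unit mass at $v$, and put
$$S_t^\pm=\sum_{i\in\mathcal L_{t-1}}q_i^\pm\,\delta_{X_t(i)}=\nu_{t-1}^\pm W+\Delta_t^\pm.$$
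The description of the live wires gives
$$\nu_t^\pm(v)\le a_t^{\pm1}S_t^\pm(v)\quad(v\in H_t),\qquad\nu_t^\pm(v)=S_t^\pm(v)\quad(v\notin H_t).\tag{7}$$

By (F), the summands $q_i^\pm\big(\delta_{X_t(i)}-W(X_{t-1}(i),\cdot)\big)$ of $\Delta_t^\pm$ are martingale differences in the order of sampling. Since $\|\delta_v\|\le1$,
$$\mathbb E\Delta_t^\pm=0,\qquad\mathbb E\|\Delta_t^+\|^2\le\mathbb E\Psi_{t-1},\qquad\text{where }\Psi_t=\sum_{i\in\mathcal L_t}(q_i^+)^2.\tag{8}$$

**Lemma 6.3.** $\ \mathbb E\sum_{i\in\mathcal L_s}q_i^-\le\sqrt M\,e^{-4\lambda s}$.

*Proof.* Let $m_t$ equal $1/a_t$ on $H_t$ and 1 elsewhere. By (7) and (8), $\mathbb E\nu_t^-\le m_t\cdot\big((\mathbb E\nu_{t-1}^-)W\big)$ pointwise. Regard $m_t$ as a multiplication operator on $L^2(\pi)$. Since $\pi(u_0)\ge1/M$, the expectation in the lemma is at most
$$(Wm_1Wm_2\cdots Wm_s\mathbf 1)(u_0)\le\sqrt M\prod_t\|Wm_t\|_{\mathrm{op}}.$$

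Every factor is at most 1. For epochs in $\mathcal G$, Lemma 6.2 and $1-a^{-2}\ge\eta/9$ give $\|Wm_t\|_{\mathrm{op}}\le\exp(-\eta\,\pi(H_t)/24)$. Summing over these epochs,
$$\sum\pi(H_t)\ge\sum u_t\ge\frac{\eta s}{4\ell}\cdot\frac{\eta\ell}4=\frac{\eta^2s}{16}.$$
The product is therefore at most $e^{-\eta^3s/384}=e^{-4\lambda s}$. ∎

**Lemma 6.4.** $\ \mathbb E\Psi_s\le4e^{2\lambda s}$.

*Proof.* Put $r_t=e^{-3u_t/8}$ and $r_0=1$. The measure $\nu_t^+$ vanishes at the unsaturated honest gates of epoch $t$, including those that never fire. So Lemma 6.2 and (7) give, in every play,
$$\|\nu_t^+\|\le a_t\big(r_{t-1}\|\nu_{t-1}^+\|+\|\Delta_t^+\|\big).$$

Unroll this recursion. The coefficient of $\|\Delta_j^+\|$ is $a_t\prod_{j\le k<t}a_kr_k$, and the coefficient of $\|\nu_0^+\|\le1$ is the same as for $j=1$. A complete block in $\mathcal G$ contributes at most $a^\ell e^{-3\eta\ell/32}\le1$ to this product. Any other complete block also contributes at most 1. Fewer than $2\ell$ factors remain, each at most $a$. Hence
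$$\|\nu_t^+\|\le R\Big(1+\sum_{j=1}^t\|\Delta_j^+\|\Big).\tag{9}$$

A fired gate divides $\nu_t^+(v)$ equally among at least $bd_v$ wires. Every other wire of $\mathcal L_t$ belongs to $\mathcal L_{t-1}$. Thus $\Psi_0\le1$ and
$$\Psi_t\le\Psi_{t-1}+\|\nu_t^+\|^2/b.\tag{10}$$

Suppose that $\mathbb E\Psi_j\le4e^{2\lambda j}$ for all $j<t$. For $k\le t$, (8), (9) and Minkowski's inequality give
$$\big(\mathbb E\|\nu_k^+\|^2\big)^{1/2}\le R\Big(1+2\sum_{j=0}^{k-1}e^{\lambda j}\Big)\le\frac{3R}\lambda e^{\lambda k}.$$
Since $\sum_{k\le t}e^{2\lambda k}\le e^{2\lambda t}/\lambda$, inequality (10) yields
$$\mathbb E\Psi_t\le1+\frac{9R^2}{b\lambda^3}e^{2\lambda t}\le4e^{2\lambda t}.$$
This completes the induction. ∎

**Step 3: conclusion.** By (6), an exit wire with $q_i>\zeta$ has $q_i^+>e^{2\lambda s}$ or $q_i^->\zeta^2e^{-2\lambda s}$. By Lemmas 6.3 and 6.4 and Markov's inequality, such a wire exists with probability at most
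$$\big(4+\sqrt M\,\zeta^{-2}\big)e^{-2\lambda s}\le8\eta^{-2}N^3e^{-2\lambda s}.$$
This proves (5), and hence Theorem 5.1. ∎

### 6.3 Proof of Theorem 5.2

Let $T$ be the set of the $s'$ epochs in the statement, and now put $\theta=1/(2K)$. For each level $\phi\ge\theta$, define
$$\Phi_t(\phi)=\sum_{i\in\mathcal L_t}(w_i-\phi)_+,\qquad c_i(\phi)=\min\Big\{1,\frac{(w_i-\phi)_+}\phi\Big\},$$
$$F_t(\phi)=\sum_{v\in H_t}\min\Big\{b,\sum_{i\in\mathcal L_{t-1}:\,X_t(i)=v}c_i(\phi)\Big\}.$$
Note that $F_t(\phi)\le F_t(\theta)$, and that $\phi\,c_i(\phi)=(w_i-\phi)_+-(w_i-2\phi)_+$.

By (3), if the wires ending at an honest gate have total excess $S$ over $\phi$, then the gate passes on at most $(S-b\phi)_+$. Hence
$$\Phi_t(\phi)\le\Phi_{t-1}(\phi)-\phi F_t(\phi).\tag{11}$$
In particular, $\sum_tF_t(\theta)\le2K$. Call an epoch of $T$ *crowded* if $F_t(\theta)>hbM/2$. There are at most $4K/(hbM)\le\gamma s'$ crowded epochs, where $\gamma=h^2/32$.

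Fix $J\subseteq T$ with $|J|\le\gamma s'$. Halt all firing and sampling as soon as the running value of $F_t(\theta)$ exceeds $hbM/2$ for some $t\in T\setminus J$. If the crowded epochs of the original play are exactly $J$, no halt occurs. In the halted process, omit from $\mathcal L_t$ any wire whose position $X_t$ was never determined. Then (11) still holds. Moreover, each wire of $\mathcal L_{t-1}$ whose next step is not sampled lowers its right side by a further $\phi\,c_i(\phi)$.

Let $t\in T\setminus J$, and consider the sampling of a step $X_t(i)$. For $0\le c\le1$ and $x\ge0$,
$$\min\{b,x+c\}-\min\{b,x\}\ge c\,\big(1-\min\{b,x\}/b\big).$$
The step is uniform on $V$ by (F). So the running value of $F_t(\phi)$ increases in conditional expectation by at least
$$c_i(\phi)\Big(h-\frac{F_t(\phi)}{bM}\Big)\ge\frac h2\,c_i(\phi).$$
Summing over the sampled and the unsampled steps gives
$$\mathbb E\Phi_t(\phi)\le\Big(1-\frac h2\Big)\mathbb E\Phi_{t-1}(\phi)+\frac h2\,\mathbb E\Phi_{t-1}(2\phi).$$

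Initially $\Phi_0(\phi)\le1/\phi$. A bound $\mathbb E\Phi_{t-1}(\phi)\le\beta/\phi$, valid for all $\phi\ge\theta$, is preserved in every epoch by (11). In each epoch of $T\setminus J$, it improves to $(1-h/4)\beta/\phi$. Therefore
$$\mathbb E\Phi_s(\theta)\le\theta^{-1}e^{-h(1-\gamma)s'/4}\le\theta^{-1}e^{-0.24hs'}.$$

An exit weight above $1/K=2\theta$ forces $\Phi_s(\theta)>\theta$. This has probability at most $4K^2e^{-0.24hs'}$ in the halted process.

Finally, the number of sets $J$ is at most $(e/\gamma)^{\gamma s'}\le e^{0.14hs'}$. Here we used that $h\log(32e/h^2)$ is increasing on $(0,1]$. A union bound over $J$ gives $4K^2e^{-hs'/10}$, and Lemma 6.1 completes the proof. ∎

## 7 Conclusion

Privacy amplification by random walks does not require trust in the server, the network or a majority of the users. Once relays add dummies, an attack can destroy reports, but it leaves each report essentially the protection of all the honest dummies.

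Three limitations remain. First, malicious or crashed relays can prevent delivery, and a report is lost if any relay on its route fails. Second, senders must know the routing structure, and corruptions must be fixed in advance; an adaptive adversary could follow one onion by corrupting $s$ relays. Third, the constants of Theorem 5.1 are far from practical. We leave open whether its exact crowd size can be reached with $b=1$.
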